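# Rows vs. Columns for Posterior Sampling: A Kaczmarz Counterpart of the Gibbs Sampler

Claude

*Autonomous unpublished manuscript*

**Abstract.** For ridge regression with an $m\times n$ matrix $X$ and $F=\|X\|_F^2/\lambda$, randomized Kaczmarz (rows) costs about $n(m+F)$ operations and randomized Gauss–Seidel (columns) about $m(n+F)$. The column method has an equally fast sampling version, the Gibbs sampler, which handles every smooth convex loss. Known row-based samplers for this class lose polynomial factors. We show that rows also sample as fast as they optimize. For arbitrary data and arbitrary convex losses with Lipschitz derivative, we draw from the posterior to high accuracy, from a cold start, in $n(m+F)$ operations up to a subpolynomial factor. For bounded rows and a standard Gaussian prior, this is almost linear in $mn$. The proof rests on a new weighted inequality, which says that the noise of row subsampling can be large only in directions where the posterior is already narrow.

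## 1 Introduction

Ridge regression can be solved one row at a time or one column at a time. The row method is Randomized Kaczmarz (RK), analyzed by Strohmer and Vershynin [1]. The column method is Randomized Gauss–Seidel (RGS), analyzed by Leventhal and Lewis [2]. Hefny, Needell and Ramdas [3] treated the two as coordinate descent on dual problems and obtained parallel rates. Csiba and Richtárik [4] made the comparison for general smooth losses, counting arithmetic operations as well as iterations.

A ridge penalty is also a Gaussian prior, and one often wants the posterior rather than its mode. With rows $x_1,\dots,x_m\in\mathbb R^n$, the posterior is
$$
\pi\propto e^{-V},\qquad V(\beta)=\frac\lambda2\|\beta\|^2+\sum_{i=1}^m\phi_i(x_i^\top\beta).\tag{1}
$$
We assume only that each $\phi_i$ is convex and that $\phi_i'$ is 1-Lipschitz. This includes the squared, Huber, squared hinge, logistic and probit losses.

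For sampling, the parallel between rows and columns seems to break. If the coordinate minimization in RGS is replaced by a conditional draw, one obtains the Gibbs sampler. Ascolani, Lavenant and Zanella [5] proved that it keeps the rate of coordinate descent. RK, however, is coordinate descent on a dual problem, and convex duality supplies no dual posterior on which to run a Gibbs sampler.

**Contribution.** We restore the parallel. Suppose $V$ is $\mu$-strongly convex for a known $\mu\ge\lambda\geq0$, $\mu>0$, and let $F=\|X\|_F^2/\mu$. We give an algorithm that touches $X$ only through its rows and samples from (1) at the cost of RK, up to a subpolynomial factor. It needs no warm start, no condition on $X$, and no third derivatives of the losses.

The table gives operation counts for $\mu=\lambda$. It omits subpolynomial factors, and it states the earlier sampling bounds for equal row norms or equal column norms.

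| | Rows | Columns |
|---|---|---|
| Minimizing $V$ | $n(m+F)$ [3, 4] | $m(n+F)$ [3, 4] |
| Sampling, earlier work | $n(m+F\sqrt{mn})$ [6, 7] | $m(n+F)$ [5] |
| Sampling, Theorem 1 | $n(m+F)$ | |

For example, with unit rows, $\lambda=1$ and $m>n$, the earlier bounds are $(mn)^{3/2}$ and $m^2$. Ours is $(mn)^{1+o(1)}$.

**Paper Outline.** Section 2 reviews column and row samplers and lists the standard facts we use. Section 3 presents the algorithm and the main theorem, followed by its proof. Section 4 shows that the obvious way to subsample rows does not suffice. Section 5 concludes.

## 2 Randomized Algorithms for Posterior Sampling

**Notation.** We discard zero rows and write $\hat x_i=x_i/\|x_i\|$. For a function $f_i$ of one variable attached to row $i$, we abbreviate $f_i(x_i^\top\beta)$ to $f_i(\beta)$. The vector of slopes, which plays the role of the dual variable of RK, is
$$
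p(\beta)=\big(\phi_i'(x_i^\top\beta)\big)_{i\le m}.
$$
For $\Delta\in\mathbb R^n$, put $\chi_i(\Delta)=\min\{(\hat x_i^\top\Delta)^2,1\}$. We write $\nu f$ for the mean of $f$ under $\nu$.

Computation is in exact real arithmetic. Elementary functions, evaluations of $\phi_i$ and $\phi_i'$, and scalar uniform, Gaussian and Poisson draws have unit cost.

### 2.1 Sampling with columns

The random-scan Gibbs sampler reduces relative entropy by a constant factor in $O(n\max_j(\|X_{(j)}\|^2+\lambda)/\mu)$ steps [5], where $X_{(j)}$ is column $j$. Each step reads one column. For equal column norms this gives the entry in the table.

Samplers that use full gradients pay $mn$ per step. With condition number $\kappa$, recent bounds are $\tilde O(\kappa^{1/2}n^{1/4})$ steps from a warm start [8] and $\tilde O(\kappa^{6/7}n^{1/4})$ from a cold start [9]. For bounded $\kappa$, $n^{o(1)}$ gradients suffice if computation between queries is free [10]. Lee, Song and Vempala [11] obtain polylogarithmic dimension dependence under incoherence and higher smoothness assumptions. In (1), $\kappa$ can be of order $m$ even when the rows are unit vectors.

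### 2.2 Sampling with rows

Lee, Shen and Tian [6] and Chen, Chewi, Daskalakis and Rakhlin [7] treat general finite sums. Together they give $\tilde O(m+\kappa'\sqrt{mn})$ row evaluations, where $\kappa'\ge F$ in our setting.

Our algorithm borrows several devices. Linearizing at an anchor is the control variate of SVRG [12]. Exact subsampling through auxiliary variables goes back to Maclaurin and Adams [13], and its Poisson form to Zhang and De Sa [14]. Alternating subsampling with added regularization resembles the recursive preconditioning of Dereziński and Sidford [15]. The new step is a proof that such a subsampled update contracts relative entropy, even far from equilibrium.

### 2.3 Standard facts

Call a law $P$, or a random vector with that law, **$\kappa$-concentrated** if $W_2(Q,P)^2\le2\kappa\,\mathrm{KL}(Q\|P)$ for all $Q$.

**(F1)** Products of $\kappa$-concentrated laws are $\kappa$-concentrated, and an $s$-Lipschitz image of one is $s^2\kappa$-concentrated. Such a law satisfies the Poincaré inequality $\operatorname{Var}f\le\kappa\,\mathbb E\|\nabla f\|^2$. It also satisfies $\mathbb Ee^{s(f-\mathbb Ef)}\le e^{\kappa s^2/2}$ for 1-Lipschitz $f$. See [16, 17].

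**(F2)** Let $\nu\propto e^{-U}$ on $\mathbb R^n$, with $U$ differentiable and $\varrho$-strongly convex. Then $\mathrm{KL}(\rho\|\nu)\le\frac1{2\varrho}\mathbb E_\rho\|\nabla\log\frac{d\rho}{d\nu}\|^2$ [17]. Also, every $\rho$ admits a coupling of $\beta\sim\rho$ and $\tilde\beta\sim\nu$ with
$$
\mathbb E\big[U(\beta)-U(\tilde\beta)-\nabla U(\tilde\beta)^\top(\beta-\tilde\beta)\big]\le\mathrm{KL}(\rho\|\nu);\tag{2}
$$
see [18]. In particular $\nu$ is $1/\varrho$-concentrated. Its marginals are $\varrho$-strongly log-concave, and its mean squared distance from the mode is at most $n/\varrho$.

**(F3)** The proximal sampler with parameter $K$ sets $y=\beta+G/\sqrt K$, with $G\sim\mathcal N(0,I)$, and redraws $\beta$ from
$$
\nu_y\propto\exp\!\big(-V(\beta)-\tfrac K2\|\beta-y\|^2\big).
$$
If $V$ is 1-strongly convex, one step multiplies $\mathrm{KL}(\cdot\|\pi)$ by at most $(1+1/K)^{-2}$ [19].

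Couplings that depend on a parameter are always chosen measurably.

## 3 A Row Sampler for the Posterior

An **instance** is a potential
$$
V(\beta)=\tfrac12\|\beta\|^2+(\text{linear term})+\sum_i\phi_i(x_i^\top\beta)
$$
with losses as above, together with a bound $F\ge\|X\|_F^2$. After rescaling $\beta$ by $\sqrt{1+K}$, the law $\nu_y$ is an instance with bound $F/K$.

### 3.1 The update

Let $N$ and $F$ be as in Theorem 1 below. We may assume that $N$ exceeds any given absolute constant. For a large absolute constant $c_0$, fix once and for all
$$
L=\lceil\log^2N\rceil,\qquad A=L^3,\qquad K=L^{c_0}e^{\sqrt{\log(2+F)\log L}},\qquad C=K^5 .
$$
Then $C\le N$. In any instance, put $c_i=C\|x_i\|^2$ and $t_i=L^3\|x_i\|^2\le c_i/10$.

Given an **anchor** $a\in\mathbb R^n$, define the remainder of row $i$ by
$$
r_i(u)=\phi_i(u)-\phi_i(x_i^\top a)-p_i(a)(u-x_i^\top a).
$$
Convexity and smoothness give
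$$
\tfrac12r_i'(u)^2\le r_i(u)\le\tfrac12(u-x_i^\top a)^2.\tag{3}
$$
Up to a constant, $V=V_a+\sum_ir_i$, where $V_a(\beta)=\frac12\|\beta-a+\nabla V(a)\|^2$.

Split $r_i$ into $\bar r_i=\min(r_i,t_i)$ and the excess $e_i=(r_i-t_i)_+$. Let $r_i^c(u)$ be the value of $r_i$ at the point nearest to $u$ in the interval $x_i^\top a\pm2L\|x_i\|$. Thus $r_i^c\le2L^2\|x_i\|^2$. Finally, set
$$
\psi_i=-\log\Big(1-\frac{\bar r_i}{c_i}\Big)+\frac{e_i}{c_i-t_i},\qquad\text{so that}\qquad\psi_i'=\frac{r_i'}{c_i-\bar r_i}.
$$
By (3), $\psi_i$ is convex and $\psi_i'$ is $(2/c_i)$-Lipschitz. For counts $M\in\mathbb Z_{\ge0}^m$, the **surrogate** is
$$
\hat\pi_M\propto\exp\Big(-V_a-\sum_iM_i\psi_i\Big).
$$
After row $i$ is multiplied by $\sqrt{2M_i/c_i}$, this is an instance with at most $\sum_iM_i$ rows and with bound $\frac2C\sum_iM_i$.

> **Sample**$(V,F)$, where $F$ is a power of $K$.
>
> If $F=1$, take $A$ gradient steps of size $1/2$ from $0$ to get an anchor $a$. Propose $\beta\propto e^{-V_a}$ and accept with probability $e^{-\sum_ir_i(\beta)}$. Return the first accepted point, or $0$ after $A$ failures.
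>
> Otherwise draw independent $\beta_0,\beta_1\sim\mathcal N(0,I)$. For $s=1,\dots,A$:
>
> 1. Set $y=\beta_{s-1}+G/\sqrt K$ and $y'=\beta_s+G'/\sqrt K$ with fresh Gaussians. Draw $b\sim\nu_y$ and the anchor $a\sim\nu_{y'}$ by recursive calls.
> 2. Draw independent counts $M_i\sim\mathrm{Poisson}(c_i-r_i^c(b))$. If $\sum_iM_i>2CF$, stop and return $0$.
> 3. Draw $\beta_{s+1}$ from $\hat\pi_M$ by $4KA$ steps of the proximal sampler with parameter $4K$, started from $\mathcal N(0,I)$. Each step is a recursive call.
>
> Return $\beta_{A+1}$.

Every recursive call has bound $F/K$. As in RK, rows are chosen nearly in proportion to their squared norms. The small dependence of the counts on $b$, together with the logarithm in $\psi_i$, removes the bias of subsampling.

### 3.2 Computation and convergence

**Theorem 1.** *Let $V$ in (1) be $\mu$-strongly convex, where $\mu\ge\lambda\geq0$ and $\mu>0$. Let $F=\|X\|_F^2/\mu$, $\varepsilon\in(0,1)$ and*
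$$
N\ge3+m+n+F+\|\nabla V(0)\|/\sqrt\mu+1/\varepsilon .
$$
*One can draw a point whose law is within total variation distance $\varepsilon$ of $\pi$ using*
$$
n\,(m+F)\cdot(\log N)^{O(1)}\exp\!\Big(O\big(\sqrt{\log(2+F)\log\log N}\big)\Big)
$$
*operations. All constants are absolute.*

For each fixed $\gamma>0$, the overhead is at most $(2+F)^\gamma(\log N)^{O(1+1/\gamma)}$. So the dependence on $1/\varepsilon$ is polylogarithmic. Comparing this bound with the one for the Gibbs sampler gives the rule found in [4] for dense optimization:

> To sample, use rows when $m>n$ and columns when $m<n$.

In the proof, $\lesssim$ hides a factor $L^{O(1)}$ whose exponent does not depend on $c_0$. We write $\mathrm{negl}$ for any quantity bounded by $N^{O(1)}e^{-cL}$, with $c>0$ absolute. Every instance in the recursion has $m,F\le N^{O(1)}$.

The theorem follows from a bound for one round.

**Proposition 2.** *Consider one round in which all draws are exact and the stopping rule is removed. If $k=\mathrm{KL}(\mathrm{law}(\beta_{s-1},\beta_s)\,\|\,\pi\otimes\pi)$ is finite, then*
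$$
\mathbb E\,\mathrm{KL}\big(\mathrm{law}(\beta_{s+1}\mid\beta_s)\,\|\,\pi\big)\le k/4+\mathrm{negl}.
$$

The idea is that the counts should reveal little about $b$. Moving $b$ by $\Delta$ changes their law by roughly $C^{-1}\sum_i(p_i(b)-p_i(a))^2\chi_i(\Delta)$ in relative entropy. This sum can be far larger than $\|\Delta\|^2$ when many rows are aligned, so strong convexity does not control it. Section 3.3 controls it, Section 3.4 proves the proposition, and Section 3.5 completes the recursion.

### 3.3 Fluctuating slopes make the posterior narrow

**Lemma 3.** *Let $\nu\propto e^{-U}$, where $U=\frac\varrho2\|\beta\|^2+(\text{linear term})+\sum_i\phi_i$, $\varrho\ge1$, and the losses are also infinitely differentiable. Put $g_i=p_i-\nu p_i$. Every vector field $v\in H^1(\nu)$ satisfies*
$$
\sum_i\nu\big[g_i^2(\hat x_i^\top v)^2\big]\le2\,\nu\big[v^\top\nabla^2U\,v\big]+4\,\nu\|\nabla v\|_F^2 .
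$$

*Proof.* Let $dZ_t=-\nabla U(Z_t)\,dt+\sqrt2\,dW_t$, and let $\Phi_t$ be the derivative of $Z_t$ in its starting point. Then $\dot\Phi_t=-\nabla^2U(Z_t)\Phi_t$, so $\|\Phi_t\|\le e^{-t}$.

For a smooth Lipschitz $f$ with $\nu f=0$, the solution of the Poisson equation for this diffusion has gradient
$$
v_f(z)=\int_0^\infty\mathbb E_z\big[\Phi_t^\top\nabla f(Z_t)\big]dt,\qquad\text{and}\qquad\nu[f\Theta]=\nu[v_f^\top\nabla\Theta]\tag{4}
$$
for test functions $\Theta$. This is the Helffer–Sjöstrand representation.

Put $w_i=v_{g_i}$. Since $\nabla g_i=\phi_i''x_i$ and $0\le\phi_i''\le1$, we have $\|w_i\|\le\|x_i\|$. Let $\xi$ be a unit vector and $\xi_t=\Phi_t\xi$. Because $\nabla^2U\succeq I$,
$$
\tfrac d{dt}\big(e^t\|\xi_t\|^2\big)\le-e^t\,\xi_t^\top\nabla^2U\,\xi_t .
$$
Cauchy–Schwarz with the weight $e^{-t}$ therefore gives
$$
\sum_i(w_i^\top\xi)^2\le\mathbb E_z\int_0^\infty e^t\sum_i\phi_i''\,(x_i^\top\xi_t)^2dt\le\mathbb E_z\int_0^\infty e^t\,\xi_t^\top\nabla^2U\,\xi_t\,dt\le1 .
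$$
Thus $\sum_iw_iw_i^\top\preceq I$ at every point.

By density and Fatou's lemma, we may take $v$ smooth and compactly supported. Let $q_i=\hat x_i^\top v$. Apply (4) with $f=g_i$ and $\Theta=g_iq_i^2$:
$$
\begin{aligned}
\nu[g_i^2q_i^2]&=\nu\big[q_i^2\,\phi_i''\,x_i^\top w_i\big]+2\,\nu\big[g_iq_i\,\hat x_i^\top(\nabla v)w_i\big]\\
&\le\nu\big[\phi_i''(x_i^\top v)^2\big]+\tfrac12\nu[g_i^2q_i^2]+2\,\nu\|(\nabla v)w_i\|^2 .
\end{aligned}
$$
Rearrange, sum over $i$, and use $\sum_i\|(\nabla v)w_i\|^2\le\|\nabla v\|_F^2$. $\square$

We next integrate this inequality along a path of measures.

**Lemma 4.** *For any instance and any $y,\tilde y$, there is a coupling of $b\sim\nu_y$ and $\tilde b\sim\nu_{\tilde y}$ such that*
$$
\mathbb E\Big[\|b-\tilde b\|^2+\|p(b)-p(\tilde b)\|^2+\sum_i\big(p_i(\tilde b)-\nu_{\tilde y}p_i\big)^2\chi_i(b-\tilde b)\Big]\le11K^2\|y-\tilde y\|^2 .
$$

*Proof.* First let the losses be infinitely differentiable. Put $\ell=K(y-\tilde y)$ and $\nu^s\propto e^{s\ell^\top\beta}\nu_{\tilde y}$, so that $\nu^1=\nu_y$. Let $v_s$ be the field (4) for $\nu^s$ and the centered function $\ell^\top\beta-\nu^s[\ell^\top\beta]$. It is bounded and jointly continuous in $(s,\beta)$.

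By (4), $\frac d{ds}\nu^s\Theta=\nu^s[v_s^\top\nabla\Theta]$. The superposition principle [20, Theorem 8.2.1] turns this continuity equation into a random path with $b_s\sim\nu^s$ and $\dot b_s=v_s(b_s)$. Take $\tilde b=b_0$ and $b=b_1$.

All the $\nu^s$ have the same Hessian $\nabla^2U$. The integrated Bochner identity [17] gives
$$
\nu^s\|\nabla v_s\|_F^2+\nu^s\big[v_s^\top\nabla^2U\,v_s\big]=\operatorname{Var}_{\nu^s}(\ell^\top\beta)\le\|\ell\|^2 .\tag{5}
$$
Since $(\phi_i'')^2\le\phi_i''$, it follows that $\mathbb E\|\dot b_s\|^2+\mathbb E\|\frac d{ds}p(b_s)\|^2\le\|\ell\|^2$. This bounds the first two terms of the lemma, together, by $\|\ell\|^2$.

Let $g(s)=p(b_s)-\nu^sp$ and $\omega_i=\int_0^1|\dot g_i|\,ds$. Centering reduces second moments, so $\mathbb E\sum_i\omega_i^2\le\|\ell\|^2$. Also $|g_i(0)|\le\omega_i+\min_s|g_i(s)|$, and hence
$$
g_i(0)^2\chi_i(b_1-b_0)\le2\omega_i^2+2\int_0^1g_i(s)^2\big(\hat x_i^\top v_s(b_s)\big)^2ds .
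$$
By Lemma 3 and (5), the expected sum over $i$ is at most $10\|\ell\|^2$.

For general losses, mollify them. The slopes converge uniformly, and the laws converge together with their moments. Take a weak limit of the couplings and apply Fatou's lemma. $\square$

Lemma 4 has the right form, but its weights are not the squared slope differences that arise in the algorithm. The next two lemmas let us exchange one set of weights for another. The first uses the symmetrization argument of Huang and Tropp [21].

**Lemma 5.** *Let $h\in\mathbb R^m$ be $\kappa$-concentrated, let $\zeta_1,\dots,\zeta_m$ be fixed unit vectors, and put $S=\sum_ih_i^2\zeta_i\zeta_i^\top$ and $\tau=4000\kappa L^2$. With probability at least $1-m\,25^{-L}$,*
$$
S\preceq2\,\mathbb ES+\tau I\qquad\text{and}\qquad\mathbb ES\preceq2S+\tau I .
$$

*Proof.* Work in the span of the $\zeta_i$, of dimension $d\le m$. Let $z_i=(\mathbb ES+\tau I)^{-1/2}\zeta_i$ and $Y=\sum_ih_i^2z_iz_i^\top$. Then $\mathbb EY\preceq I$ and $\sum_i(\partial_{h_i}Y)^2\preceq4Y/\tau$.

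Let $D=Y-Y'$, where $Y'$ is an independent copy, and let $q\in\{L,L+1\}$ be odd. By symmetry, $\mathbb ED^q=0$. In an eigenbasis of $D$, the scalar inequality
$$
\Big(\frac{s^q-t^q}{s-t}\Big)^2\le\frac{q^2}2\big(s^{2q-2}+t^{2q-2}\big)
$$
shows that $\|\partial(D^q)\|_F^2\le q^2\operatorname{tr}[(\partial D)^2D^{2q-2}]$ for each partial derivative $\partial$. Applying the Poincaré inequality to every entry of $D^q$ gives
$$
\mathbb E\operatorname{tr}D^{2q}\le\frac{4\kappa q^2}\tau\,\mathbb E\operatorname{tr}\big[(Y+Y')D^{2q-2}\big].
$$
Write $|B|_r=(d^{-1}\mathbb E\operatorname{tr}|B|^r)^{1/r}$. Jensen's inequality gives $|Y-\mathbb EY|_{2q}\le|D|_{2q}$. Hölder's inequality then gives
$$
|D|_{2q}^2\le0.008\,|Y|_q\le0.008\,(1+|D|_{2q}).
$$
So $|D|_{2q}\le1/10$. By Markov's inequality, $\|Y-\mathbb EY\|\le1/2$ except with probability $d\,25^{-q}$. This implies both claims. $\square$

**Lemma 6.** *Let $h\in\mathbb R^m$ be $\kappa$-concentrated, with $\kappa$ and $\mathbb E\|h\|^2$ at most $N^{O(1)}$. Let $\Delta\in\mathbb R^n$ be any random vector, possibly dependent on $h$. Put*
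$$
S_1=\mathbb E\sum_ih_i^2\chi_i(\Delta),\qquad S_2=\sum_i\mathbb E[h_i^2]\;\mathbb E\chi_i(\Delta).
$$
*Then $S_1\lesssim S_2+\kappa\,\mathbb E\|\Delta\|^2+\mathrm{negl}$. The same holds with $S_1$ and $S_2$ exchanged.*

*Proof.* Let $Z=\Delta+G$ with an independent standard Gaussian $G$. The mutual information of $h$ and $Z$ is at most $\frac12\mathbb E\|\Delta\|^2$. Apply the definition of concentration conditionally on $Z$. This gives a copy $h'$ of $h$ that is independent of $Z$ and satisfies $\mathbb E\|h-h'\|^2\le\kappa\,\mathbb E\|\Delta\|^2$. Since $\chi_i\le1$, it suffices to prove both bounds with $h'$ in place of $h$.

Define unit vectors in $\mathbb R^{n+1}$ by $\zeta_i=(\hat x_i,0)$ if $|\hat x_i^\top Z|\le2L$, and $\zeta_i=(0,1)$ otherwise. Let $\bar\Delta=(\Delta,\min\{\|\Delta\|,1\})$.

Except with negligible probability, $|\hat x_i^\top G|\le L$ for all $i$. Then $|\hat x_i^\top\Delta|\le3L$ in the first case and $|\hat x_i^\top\Delta|\ge1$ in the second. Hence
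$$
\chi_i(\Delta)\le(\zeta_i^\top\bar\Delta)^2\le9L^2\chi_i(\Delta),\qquad\|\bar\Delta\|^2\le2\|\Delta\|^2 .
$$
The $\zeta_i$ are independent of $h'$, so Lemma 5 applies given $Z$. Evaluating its two inequalities at $\bar\Delta$ proves both bounds outside an event of negligible probability. That event contributes $\mathrm{negl}$, because $\mathbb E\|h\|^4\le N^{O(1)}$ by (F1). $\square$

The last lemma of this section checks the hypotheses of Lemma 6.

**Lemma 7.** *Let $\beta\sim\pi$, $y=\beta+G/\sqrt K$ and $h=p(\beta)-\nu_yp$.*

1. *The vector $(\beta,p(\beta))$ is 1-concentrated.*
2. *$\mathrm{KL}(\nu_{y_1}\|\nu_{y_2})\le\frac K2\|y_1-y_2\|^2$ for all $y_1,y_2$.*
3. *The vector $h$ is $(K+2)$-concentrated, and $\operatorname{Var}_\pi p_i\le(K+1)\,\mathbb Eh_i^2$.*

*Proof.* By the first inequality in (3), the coupling (2) satisfies
$$
\mathbb E\|\beta-\tilde\beta\|^2+\mathbb E\|p(\beta)-p(\tilde\beta)\|^2\le2\,\mathrm{KL}(\rho\|\nu)\tag{6}
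$$
for $\nu=\pi$ and for $\nu=\nu_y$. This proves part 1. Part 2 follows from the first inequality of (F2) with $\varrho=1+K$.

By (6) and part 2, the map $y\mapsto\nu_yp$ is $\sqrt K$-Lipschitz. So $h$ is a $\sqrt{K+2}$-Lipschitz function of $(\beta,p(\beta),G)$.

Finally, $\nabla_y\nu_yp_i=K\operatorname{Cov}_{\nu_y}(p_i,\beta)$ has squared norm at most $\frac{K^2}{1+K}\operatorname{Var}_{\nu_y}p_i$. The vector $y$ is $(1+1/K)$-concentrated, so $\operatorname{Var}(\nu_yp_i)\le K\,\mathbb Eh_i^2$. The law of total variance completes the proof. $\square$

### 3.4 One round contracts relative entropy

Far from equilibrium the excess terms $e_i$ are active, and the new point may overfit the selected rows. We bound this effect by adding one copy of a row, as in stability arguments from learning theory.

**Lemma 8.** *Fix an anchor $a$ and a row $i$. Let $\nu$ be 1-strongly log-concave, $\nu^+\propto e^{-\psi_i}\nu$, and $\theta\ge1+L^3/(2C)$. Then*
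$$
\nu e_i-\theta\,\nu^+e_i\le\frac4C\,\nu\big(|p_i-p_i(a)|-L\|x_i\|\big)_+^2+\mathrm{negl}\cdot\big(1+\nu\|\beta-a\|^2\big).
$$

*Proof.* Pass to the marginal of $u=\hat x_i^\top\beta$, and divide $r_i$ and $e_i$ by $\|x_i\|^2$. We may thus assume $\|x_i\|=1$ and drop the index. Then $|\psi'|\le2|r'|/C$. Let $\bar u=\nu u$ and $\gamma=|r'(\bar u)|$.

Suppose $\gamma\le10L$. On the window $|u-\bar u|\le L$, we have $|\psi(u)-\psi(\bar u)|\le22L^2/C$. Convexity and (F1) give
$$
\nu e^{-(\psi-\psi(\bar u))}\le e^{\psi'(\bar u)^2/2}\le e^{L^2/C}.
$$
So $d\nu^+/d\nu\ge e^{-23L^2/C}\ge1/\theta$ on the window. The left side of the lemma is then at most $\nu[e\,\mathbf 1_{|u-\bar u|>L}]$. By (3) and the subgaussian tail of $u$, this is bounded by the last term.

Suppose $\gamma>10L$. The law $\nu^+$ is 1-strongly log-concave, so (F2) gives $W_2(\nu,\nu^+)^2\le\nu[\psi'^2]$. The function $e$ is convex, with subgradients bounded by $|r'|$. Therefore
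$$
\nu e-\nu^+e\le\nu[r'^2]^{1/2}\,W_2(\nu,\nu^+)\le\tfrac2C\,\nu[r'^2].
$$
Since $r'$ is 1-Lipschitz and $\operatorname{Var}_\nu u\le1$,
$$
\nu[r'^2]\le(\gamma+1)^2\le2(\gamma-1-L)^2\le2\,\nu(|r'|-L)_+^2 .
$$
As $\theta\ge1$ and $e\ge0$, the lemma follows. $\square$

**Proof of Proposition 2.** Write $\beta^+=\beta_{s+1}$.

*Step 1: stationary copies.* Use (6) to couple $\beta_s$ with $\tilde\beta_s\sim\pi$. Conditionally on $\beta_s$, use it again to couple $\beta_{s-1}$ with $\tilde\beta_{s-1}\sim\pi$. We can arrange that $\tilde\beta_{s-1}$ is independent of $(\beta_s,\tilde\beta_s)$. Define $\tilde y,\tilde y'$ from these copies, using the same Gaussians as for $y,y'$. The chain rule gives
$$
\mathbb E\|y-\tilde y\|^2+\mathbb E\|y'-\tilde y'\|^2\le2k .\tag{7}
$$
Use Lemma 4 to couple $b$ with $\tilde b\sim\nu_{\tilde y}$, and $a$ with $\tilde a\sim\nu_{\tilde y'}$. Use (2), with reference law $\nu_{y'}$, to couple $a$ with a second point $a^\circ\sim\nu_{\tilde y'}$. By Lemma 7,
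$$
\mathbb E\sum_ir_i(a^\circ)\le\mathbb E\,\mathrm{KL}(\nu_{\tilde y'}\|\nu_{y'})\le Kk .\tag{8}
$$
Let $\mathcal G$ be generated by $\beta_s,\tilde\beta_s,G',a,\tilde a,a^\circ$. Each of $\tilde b,\tilde a,a^\circ$ has law $\pi$, and $\tilde b$ is independent of $\mathcal G$. By convexity of relative entropy, it suffices to bound
$$
j=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(\beta^+\mid\mathcal G)\,\|\,\pi\big).
$$

*Step 2: a variational bound.* Condition on $\mathcal G$. Let $P$ be the law of $(M,\beta^+)$ and $Q$ the law of $(M,\tilde b)$. Under a third law $R$, let $\beta\sim\pi$ and let the counts be independent $\mathrm{Poisson}(c_i-\bar r_i(\beta))$ given $\beta$. Multiplying out the densities shows that, for some function $w$,
$$
R(M,\beta)=w(M)\,\hat\pi_M(\beta)\,e^{\Gamma(M,\beta)},\qquad\Gamma=\sum_i\Big(\frac{M_i}{c_i-t_i}-1\Big)e_i(\beta).
$$
The laws $P$ and $Q$ have the same $M$-marginal, and $P(\cdot\mid M)=\hat\pi_M$. Hence
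$$
\mathrm{KL}(Q\|R)+\mathbb E_Q\Gamma=\mathrm{KL}(P\|R)+\mathbb E_P\Gamma+\mathbb E\,\mathrm{KL}\big(Q(\cdot\mid M)\,\|\,\hat\pi_M\big).
$$
Drop the last term, pass to the $\beta$-marginals of $P$ and $R$, and average over $\mathcal G$:
$$
j\le\mathbb E\,\mathrm{KL}(Q\|R)+\mathbb E\,\Gamma(M,\tilde b)-\mathbb E\,\Gamma(M,\beta^+).\tag{9}
$$
The first term is finite by (10) below. The other two are finite because the counts have all moments and $a$ has a second moment. So $j<\infty$.

*Step 3: the first term of (9).* Both $Q$ and $R$ have $\beta$-marginal $\pi$. Convexity and the bound $\mathrm{KL}(\mathrm{Poisson}(s)\|\mathrm{Poisson}(t))\le(s-t)^2/t$ give
$$
\mathbb E\,\mathrm{KL}(Q\|R)\le\frac2C\sum_i\frac{\mathbb E\big(r_i^c(b)-\bar r_i(\tilde b)\big)^2}{\|x_i\|^2}.\tag{10}
$$
Except with negligible probability, $|\hat x_i^\top(\tilde b-\tilde a)|\le L$ and $|\hat x_i^\top(\tilde b-a^\circ)|\le L$ for all $i$. The differences in (10) are at most $t_i$, so we may assume these inequalities at a cost of $\mathrm{negl}$.

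Put $d=p(\tilde b)-p(\tilde a)$ and
$$
\sigma_i=|d_i|+|p_i(b)-p_i(\tilde b)|+|p_i(a)-p_i(\tilde a)|.
$$
Then $\sigma_i$ bounds $|r_i'|$ at $b$ and at $\tilde b$. By monotonicity it also bounds $|r_i'|$ between the two clipped arguments. The clipping interval has length $4L\|x_i\|$, so
$$
\big(r_i^c(b)-r_i^c(\tilde b)\big)^2\le16L^2\|x_i\|^2\sigma_i^2\,\chi_i(b-\tilde b).
$$
Next, $0\le r_i^c(\tilde b)\le\bar r_i(\tilde b)$, and these two values agree unless $|\hat x_i^\top(\tilde b-a)|>2L$. In that case $\chi_i(a-\tilde a)=1$. Convexity gives $r_i(\tilde b)\le r_i(a^\circ)+L\|x_i\|\sigma_i$. So in all cases
$$
\big(\bar r_i(\tilde b)-r_i^c(\tilde b)\big)^2\le2t_i\,r_i(a^\circ)+2L^2\|x_i\|^2\sigma_i^2\,\chi_i(a-\tilde a).
$$
Insert both estimates into (10), and use Lemma 4, (7) and (8):
$$
C\,\mathbb E\,\mathrm{KL}(Q\|R)\lesssim K^2k+\mathbb E\sum_id_i^2\big[\chi_i(b-\tilde b)+\chi_i(a-\tilde a)\big]+\mathrm{negl}.\tag{11}
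$$

Since $\tilde b$ and $\tilde a$ are independent, $d$ is 2-concentrated, with $\mathbb Ed_i^2=2\operatorname{Var}_\pi p_i\le2\|x_i\|^2$. Let $\Delta=b-\tilde b$ and $h=p(\tilde b)-\nu_{\tilde y}p$. The pair $(\tilde b,\tilde y)$ has the joint law considered in Lemma 7. Apply in turn Lemma 6 to $d$, Lemma 7, Lemma 6 to $h$, and Lemma 4. Up to negligible terms,
$$
\begin{aligned}
\mathbb E\sum_id_i^2\chi_i(\Delta)
&\lesssim\sum_i\operatorname{Var}_\pi(p_i)\,\mathbb E\chi_i(\Delta)+\mathbb E\|\Delta\|^2\\
&\lesssim K\sum_i\mathbb E[h_i^2]\,\mathbb E\chi_i(\Delta)+\mathbb E\|\Delta\|^2\\
&\lesssim K\,\mathbb E\sum_ih_i^2\chi_i(\Delta)+K^2\,\mathbb E\|\Delta\|^2\ \lesssim\ K^4k .
\end{aligned}
$$
The same argument applies with $\Delta=a-\tilde a$ and $h=p(\tilde a)-\nu_{\tilde y'}p$. Thus the first term of (9) is $\lesssim K^4k/C+\mathrm{negl}$.

*Step 4: the second term of (9).* Smoothness and (3) give $r_i(\tilde b)\le2r_i(a^\circ)+(x_i^\top(\tilde b-a^\circ))^2$. The expected amount by which the last square exceeds $t_i$ is negligible. Hence $\mathbb Ee_i(\tilde b)\le2\,\mathbb Er_i(a^\circ)+\mathrm{negl}$. Given $b$, $\tilde b$ and $\mathcal G$, the mean of $M_i$ is at most $c_i$. By (8),
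$$
\mathbb E\,\Gamma(M,\tilde b)\le\frac{2L^3}C\sum_i\mathbb Ee_i(\tilde b)\lesssim\frac{Kk}C+\mathrm{negl}.
$$

*Step 5: the third term of (9).* Let $\mathbf 1_i$ be the $i$th coordinate vector. Given $b$ and $\mathcal G$, the Poisson counts satisfy $\mathbb E[M_if(M)]=\mathbb E[M_i]\,\mathbb Ef(M+\mathbf 1_i)$. Therefore
$$
-\mathbb E\,\Gamma(M,\beta^+)=\sum_i\mathbb E\big[\hat\pi_Me_i-\theta_i\,\hat\pi_{M+\mathbf 1_i}e_i\big],\qquad\theta_i=\frac{c_i-r_i^c(b)}{c_i-t_i}\ge1+\frac{L^3}{2C}.
$$
Lemma 8 bounds this by
$$
\frac4C\,\mathbb E\sum_i\big(|p_i(\beta^+)-p_i(a)|-L\|x_i\|\big)_+^2+\mathrm{negl}\cdot\big(1+\mathbb E\|\beta^+-a\|^2\big).
$$
Conditionally on $\mathcal G$, couple $\beta^+$ with $\beta^*\sim\pi$ by (6). The expected cost is at most $2j$. The $i$th positive part above is at most
$$
|p_i(\beta^+)-p_i(\beta^*)|+|p_i(a)-p_i(\tilde a)|+\big(|x_i^\top(\beta^*-\tilde a)|-L\|x_i\|\big)_+ .
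$$
The last summand has negligible second moment. Likewise $\mathbb E\|\beta^+-a\|^2\lesssim j+n+K^2k$. So the third term of (9) is $\lesssim(j+K^2k)/C+\mathrm{negl}$.

Together, the three estimates give $j\lesssim(j+K^4k)/K^5+\mathrm{negl}$. Since $j$ is finite and $K\ge L^{c_0}$, a large enough $c_0$ gives $j\le k/4+\mathrm{negl}$. $\square$

### 3.5 Proof of Theorem 1

Rescale $\beta$ so that $\mu=1$. Run $A$ steps of the proximal sampler with parameter 1, starting from $\mathcal N(0,I)$. Each required draw is, after rescaling, an instance with $\|X\|_F^2\le F$. Perform it with **Sample**, using the bound $K^J$, where $J\geq0$ is the least integer with $K^J\ge F$. Note that $J\le L$.

*Accuracy.* Every potential that we sample from is 1-strongly convex and has an $N^{O(1)}$-Lipschitz gradient. Suppose its gradient at the origin has norm at most $B$, where $B\ge1$. By (F2), the relative entropy of $\mathcal N(0,I)$ with respect to its law is at most $N^{O(1)}B^2$. Any law satisfying such an entropy bound has second moment at most $N^{O(1)}B^2$.

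Call an instance at recursion depth $l$ *admissible* if $\|\nabla V(0)\|\le B_l:=e^{(l+1)L}$. Let $\varepsilon_l$ be the worst total variation error of **Sample** on such instances.

At depth $J$, the gradient is 2-Lipschitz, so the $A$ gradient steps give $\|\nabla V(a)\|\le1$. Under the proposal, (3) gives $\mathbb E\sum_ir_i\le1$. Each trial therefore succeeds with probability at least $1/e$, and an accepted point has exactly the right law. Thus $\varepsilon_J\le\mathrm{negl}$.

At depth $l<J$, first consider the ideal chain of Proposition 2. Let $k_s$ be the relative entropy of $(\beta_{s-1},\beta_s)$, and let $j_s$ be the left side of the proposition. The chain rule and convexity give $k_2\le k_1+j_1$ and, for $s\ge2$,
$$
k_{s+1}=\mathrm{KL}(\mathrm{law}(\beta_s)\|\pi)+j_s\le j_{s-1}+j_s\le\tfrac14(k_{s-1}+k_s)+\mathrm{negl}.
$$
Since $k_1\le e^{O(L^2)}$ and $A=L^3$, the final relative entropy is negligible. By Pinsker's inequality, so is the total variation error.

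In this chain all $k_s$ are at most $N^{O(1)}B_l^2$. So $\beta_s,y,y',a$ have second moments at most $N^{O(1)}B_l^2$. The stopping rule would fire with probability at most $e^{-C/3}$ per round. When it would not, the surrogate's gradient at the origin is at most $B_l+N^{O(1)}\|a\|$.

By (F3) and Markov's inequality, the proximal sampler in step 3, run with exact draws, then has negligible error. Its iterates obey the same moment bound. Markov's inequality also shows that every recursive call is admissible, except with negligible probability.

Now couple the algorithm to the ideal chain, one draw at a time. There are at most $K^2$ recursive calls, so
$$
\varepsilon_l\le\mathrm{negl}+K^2\varepsilon_{l+1}.
$$
Since $K^{2J}\le N^{O(1)}$, we obtain $\varepsilon_0\le\mathrm{negl}$. The same moment and coupling argument covers the $A$ outer steps. The total error is below $1/N\le\varepsilon$.

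*Cost.* A loss at depth $l$ and its derivative can be evaluated together in $O(l+1)$ operations. So one row operation costs $O(n+L)$. Let $T(m,F)$ be the number of row operations made by **Sample** on at most $m$ rows, where $m\ge1$. Then $T(m,1)=O(Am)$ and
$$
T(m,F)\le O(A)\big[m+T(m,F/K)\big]+O(A^2K)\,T(2CF,F/K).
$$
For $D$ a large constant multiple of $A^2$, induction on $i$ gives
$$
T(m,K^i)\le D^{i+1}\big(m+2CK^{i+1}\big).
$$
Indeed, by the induction hypothesis the last term of the recurrence is $O(A^2)\,D^i\cdot4CK^{i+1}$. The factor $K$ in the number of proximal steps is repaid by the factor $K$ by which the instance shrinks.

Finally, $K^J\le K(1+F)$ and $J\le1+\log(2+F)/\log K$. The total number of operations is therefore at most
$$
n(m+F)\,K^{O(1)}L^{O(1+\log(2+F)/\log K)} .
$$
Our choice of $K$ gives the stated bound. $\square$

## 4 A Suboptimal Row Sampler

The direct transcription of a variance-reduced solver would anchor at the mode, draw $M_i\sim\mathrm{Poisson}(c_i)$, and sample from
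$$
\exp\Big(-V_a-\sum_i\frac{M_i}{c_i}r_i\Big).
$$
This potential is an unbiased estimate of $V$ and has the correct minimizer. Even for ridge regression, however, it needs polynomially more rows than our update.

**Claim 9.** *There are ridge regression problems with $F=n$ and arbitrarily many rows for which this method, with any oversampling factor $C\ge1$, has total variation error at least $1-O(C^2/n)$. It thus needs $\Omega(F^{3/2})$ row draws.*

*Proof.* Take $\lambda=1$ and $\phi_i(u)=u^2/2$. For each coordinate $j$, include $s$ rows equal to $\mathbf 1_j/\sqrt s$. Then $F=n$ and $\pi=\mathcal N(0,I/2)$.

The output has independent coordinates. Each is $\mathcal N(0,1/(1+w))$ given a weight $w$ with $Cw\sim\mathrm{Poisson}(C)$. By Cauchy–Schwarz,
$$
\mathbb E\frac1{1+w}-\frac12=\mathbb E\frac{(w-1)^2}{4(1+w)}\ge\frac{C^{-2}}{4(2/C+1/C^2)}\ge\frac1{12C}.
$$
The means of $\|\beta\|^2$ under the two laws differ by at least $n/(12C)$, and both variances are at most $3n$. Chebyshev's inequality proves the claim. $\square$

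## 5 Conclusion

The parallel between row and column methods for ridge regression extends to posterior sampling, for every convex loss with a Lipschitz derivative. The Gibbs sampler attains the cost of RGS. Theorem 1 attains the cost of RK, up to a subpolynomial factor, from a cold start.

The result is a complexity bound in exact arithmetic. Its constants are large, and we make no claim about practical speed. We have not reduced the overhead to a polylogarithm, nor reached the accelerated count of $m+\sqrt{mF}$ rows for this class of losses.
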